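\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Base}{\mathsf{Base}}

\title{Changing Hands: Everlasting Privacy with Logarithmic\\ Trackability under Few Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naor and Vexler (FORC 2020) call a locally private mechanism untrackable if $k$ reports of one user are hard to tell from $k$ reports split between two users. They ask for lower bounds, for a slower deterioration in $k$, and whether a changing state can help. We study these questions as a function of the number $s$ of times the stream switches between the two users. A change of pseudonym or of private value is a single switch.

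Suppose that $n$ users report on a bit with error $\alpha\le1/4$ and $\eps$-everlasting privacy, $\eps\le1$. They use only private coins, and the aggregator is not told how many reports each has sent. Let $L=\alpha^2\eps^2n$. For a constant $C$, when $L\ge C$ and $k\ge CsL\ln^4L$, we show that the best pure untrackable parameter is $\Theta\big(s\ln\frac{k}{sL}\big)$.

One mechanism, whose state changes over time, attains this bound for all such $k$ and $s$. In the same range every permanent state mechanism has parameter $\Omega(k/(L\ln^2L))$, already for one switch. Our mechanism extends to histograms of $d$-bit values, when $L\ge Cd$, at an additive cost of $O(s\ln(d/\alpha))$.

The lower bounds come from locating the switches exactly. For one switch we show that a uniformly placed change point between any two binary processes, with average densities $p$ and $q$ and arbitrary dependence over time, can be found with probability at least $(\sqrt p-\sqrt q)^2$.
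\end{abstract}

\section{Introduction}

A device that reports the same private value forever must correlate its reports, since otherwise they can be averaged. Naor and Vexler~\cite{NV} observed that the correlation can itself identify the device. They defined the \emph{untrackable parameter}, which bounds the log likelihood ratio between ``these $k$ reports came from one user'' and ``they were split between two users''. For their mechanism for single bits the parameter is linear in $k$. For their mechanism for larger domains the guarantee is approximate, and it becomes vacuous after a bounded number of reports.

Consider Alice, whose phone sends a report every hour. One day she changes her network address. A tracker sees one stream end and another begin, and asks whether the second continues the first. Later she changes her private value and restarts the mechanism, and the tracker asks whether and when this happened. In both cases the stream changes hands once. The definition of~\cite{NV} covers these attacks, together with every other split, including one that alternates between the users at each report.

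For the mechanisms of~\cite{NV} the distinction makes no difference. They keep a permanent state, so their reports are exchangeable, and one switch is as revealing as many. We show that for general mechanisms it makes an exponential difference, and we determine the cost of each switch.

\subsection{Our Contributions}

\begin{definition}[informal]
A mechanism is $\gamma$-untrackable against $s$ switches if the following holds for every split of the stream between two users that changes hands at most $s$ times: each sequence of reports has the same probability as under one user, up to a factor $e^\gamma$.
\end{definition}

Taking $s=k-1$ gives the definition of~\cite{NV}. Throughout, mechanisms use private coins and no auxiliary input, and
\[
L=\alpha^2\eps^2n
\]
for $n$ users, error $\alpha$ and privacy parameter $\eps$. Without any requirement on tracking, constant $L$ is what is needed to estimate the frequency of a bit. So $L$ measures the surplus of users. We write $C$ for a sufficiently large absolute constant.

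\begin{theorem}[informal]\label{thm:main}
Let $\eps\le1$, $\alpha\le1/4$, $L\ge C$ and $k\ge CsL\ln^4L$. Consider $\eps$-everlasting private mechanisms for one bit that are $\alpha$-accurate for an aggregator who is not told how many reports each user has sent. The smallest untrackable parameter that they can have for $k$ reports against $s$ switches is
\[
\Theta\Big(s\ln\frac{k}{sL}\Big).
\]
\end{theorem}

The upper bound is the Decoy mechanism of Section~\ref{sec:decoy}, which is not tuned to $k$ or $s$. The lower bound, in Section~\ref{sec:lower}, uses privacy only for the $k$ reports that the tracker sees. Thus replacing everlasting privacy by ``long-lasting'' privacy, as suggested in~\cite{NV}, does not help in this range. Under the same conditions on $\eps$, $\alpha$ and $L$ we also prove the following.
\begin{enumerate}[label=(\roman*)]
\item \emph{A changing state helps exponentially.} Against one switch, every accurate and private permanent state mechanism has $\gamma\ge\Omega(k/(L\ln^2L))-4$. Decoy has $\gamma=O(\ln(2+k/L))$.
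\item \emph{For one switch the leading constant is determined.} The definition consists of two inequalities. For $k\ge CL$, the best possible sum of their parameters is $\ln(k/L)\pm O(\ln\ln k)$. This lower bound also holds when the aggregator knows the round, and it has a version for approximate untrackability.
\item \emph{Histograms cost little more.} For $d$-bit values and $L\ge Cd$, Decoy has pure everlasting privacy and pure untrackable parameter $O\big(s\ln\frac d\alpha+s\ln(2+\frac k{sL})\big)$.
\end{enumerate}

The tracker behind the lower bounds tries to find the exact positions of the switches. If it succeeds with noticeable probability wherever they are, then the stream of a single user must give weight to many disjoint events, and this forces $\gamma$ to be large. The difficulty is that accuracy constrains only the distribution of each single report, while the mechanism may correlate reports in any way. Section~\ref{sec:locate} gives an estimator whose guarantee does not depend on the correlations.

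\section{Preliminaries}

\subsection{Differential Privacy}

A user with value $u\in U$ produces an infinite stream of reports from a countable set $R$, and may update a state as she goes. The \emph{age} of a report is its index in her stream. We write $P_u^k$ for the distribution of her first $k$ reports, and $P_u(z)$ for the probability that her stream begins with the word $z$.

The first $k$ reports are \emph{$(\eps,\delta_0)$-LDP} if $P_u^k(T)\le e^\eps P_{u'}^k(T)+\delta_0$ for all $u,u'$ and $T\subseteq R^k$. The mechanism has \emph{$\eps$-everlasting privacy} if this holds with $\delta_0=0$ for every $k$. We use the standard reduction to randomized response.

\begin{fact}[\cite{KOV,MV}]\label{fact:kov}
Let $P_0,P_1$ be distributions on a countable set with $P_0(T)\le e^\eps P_1(T)+\delta_0$ and $P_1(T)\le e^\eps P_0(T)+\delta_0$ for all $T$. There are distributions $A,B,C_0,C_1$ such that
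\[
P_0=(1-\delta_0)\frac{e^\eps A+B}{1+e^\eps}+\delta_0C_0,\qquad
P_1=(1-\delta_0)\frac{A+e^\eps B}{1+e^\eps}+\delta_0C_1.
\]
\end{fact}

\subsection{Background}

\paragraph*{Repeated collection:}
RAPPOR~\cite{EPK} and later systems~\cite{DKY,APPG} limit privacy loss by memoizing a noisy value. Naor and Vexler~\cite{NV} formalized the resulting risk of tracking. In our notation their Bitwise mechanism has parameter $\Theta(k/\sqrt L)$ for large $k$, and their example showing this has one switch. Their Report Noisy Inner Product mechanism is $(0,\widetilde O(k^2/L))$-untrackable. The protocols of~\cite{EFMRTT,OWW} hide a bounded number of changes in one user's value over a finite horizon. They do not compare one user with two. Linking across a pseudonym change is a classical concern in location privacy~\cite{BS03}. We know of no earlier work that measures the parameter of~\cite{NV} by the number of switches.

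\paragraph*{Switching distributions:}
Our decoys draw from a run-length prior of the kind used to code piecewise stationary sources and to track experts~\cite{Wil,HW,KR}. In that literature a logarithmic cost per switch is known to be sufficient, and Merhav~\cite{Mer} showed it to be necessary for piecewise i.i.d.\ sources. Our setting differs in two ways. The distribution must be comparable from both sides to its own splices, and the lower bound must hold for sources with arbitrary dependence.

\paragraph*{Change point estimation:}
Estimating a change point from the extremum of a cumulative sum goes back to Page~\cite{Page}. Guarantees for dependent data are known under ergodicity~\cite{RR} or decay of correlations~\cite{BWZ}, and a mechanism need satisfy neither. Our proofs borrow the splitting of a walk at its maximum from fluctuation theory~\cite{Feller}, and Lindley's recursion from queueing theory~\cite{Lin}. The step that reduces a report to one bit, with a logarithmic loss, is a case of the reverse data processing inequality of Pensia, Jog and Loh~\cite{PJL}. We include its short proof.

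\section{Tracking with Few Switches}

\subsection{Definitions}

Let $J\subseteq[k]$. Suppose that one user fills the positions in $J$ and an independent user with the same value fills the rest, each starting from her first report. The resulting distribution is
\[
Q_u^J(z)=P_u(z_J)\,P_u(z_{[k]\setminus J}).
\]
A \emph{switch} of $J$ is an index $i<k$ such that exactly one of $i,i+1$ lies in $J$.

\begin{definition}\label{def:untrack}
Let $\gamma_1,\gamma_2,\delta\ge0$. A mechanism is \emph{$(\gamma_1,\gamma_2,\delta)$-untrackable for $k$ reports against $s$ switches} if for all $u$, all $J$ with at most $s$ switches and all $T\subseteq R^k$,
\[
P_u^k(T)\le e^{\gamma_1}Q_u^J(T)+\delta
\qquad\text{and}\qquad
Q_u^J(T)\le e^{\gamma_2}P_u^k(T)+\delta .
\]
It is \emph{$\gamma$-untrackable} if this holds with $\gamma_1=\gamma_2=\gamma$ and $\delta=0$.
\end{definition}

We read the two-user probability in~\cite{NV} as $Q_u^J(T)$, as their proofs do. If the second user may hold a different value, we obtain their notion of being \emph{undetectable}. A \emph{permanent state mechanism} draws a state once, and then draws its reports independently from a distribution that depends only on the value and the state.

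\begin{definition}\label{def:acc}
A mechanism is \emph{$\alpha$-accurate} for $n$ users up to age $k$ if there is an estimator with the following property. For all values $u_1,\dots,u_n$ and ages $t_1,\dots,t_n\le k$, given the $t_i$-th report of each user $i$, it outputs all frequencies to within $\alpha$ with probability at least $9/10$.

The mechanism is \emph{$\alpha$-accurate in each round} if this is required only for $t_1=\dots=t_n=t$, and the estimator may depend on $t$.
\end{definition}

\subsection{Discussion}

The parameter $\gamma_1$ limits the evidence that two pieces of a stream belong to one user. The parameter $\gamma_2$ limits the evidence that the stream changed hands. These are bounds on likelihood ratios. When they are large, they do not say that the two distributions are statistically close.

The first notion of accuracy is the one met by both mechanisms of~\cite{NV}. It is the natural one here, since users join at different times, and a counter attached to each report would itself help a tracker. It implies the second notion.

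\section{Locating a Switch}\label{sec:locate}

For distributions $A,B$ on words of length $K$, let $A|_jB$ denote the first $j$ coordinates of a sample from $A$, followed by the last $K-j$ coordinates of an independent sample from $B$.

\begin{lemma}\label{lem:locate}
Let $A,B$ be any distributions on $\{0,1\}^K$ whose expected fractions of ones are $p>q$. There is a randomized estimator $\hat\tau$, which may depend on $A$ and $B$, such that
\[
\frac1K\sum_{j=1}^K\ \Pr_{Y\sim A|_jB}\big[\hat\tau(Y)=j\big]\ \ge\ (\sqrt p-\sqrt q)^2 .
\]
\end{lemma}

The estimator is the position of the maximum of a walk that goes up at each one and goes down by random amounts in between. The maximum is at $j$ when the past sets a record at $j$ and the future never beats it. Under $A|_jB$ these two events are independent, however dependent $A$ and $B$ are internally. Records are frequent on average under $A$, because the walk gains height. We choose the downward steps backwards in time so that the second event is likely under $B$ at \emph{every} $j$. The proof is in Appendix~\ref{app:locate}.

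\section{Lower Bounds on Trackability}\label{sec:lower}

In this section $U=\{0,1\}$, $\eps\le1$, $\alpha\le1/4$, $L\ge1$ and $k\ge2$. We assume that the first $k$ reports are $(\eps,\delta_0)$-LDP with $\delta_0\le1/(100n)$. Accuracy always means accuracy for $n$ users up to age $k$. A mechanism for a larger domain is covered by restricting it to two values. Let
\[
\Lambda=200L\ln(80L),\qquad \Lambda'=\Lambda(\log_2\Lambda+2).
\]
All proofs are in Appendix~\ref{app:lower}.

The first step shows that the stream of a user with value $0$ hides two components that behave differently. Two users with this same value draw different components with constant probability.

\begin{lemma}\label{lem:signal}
Let the mechanism be $\alpha$-accurate in each round, and let $1\le K\le k$. There are distributions $A,B$ on $R^K$ with $A,B\le4P_0^K$ pointwise, and sets $S_1,\dots,S_K\subseteq R$, such that
\[
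p=\frac1K\sum_t\Pr_{z\sim A}[z_t\in S_t]\quad\text{and}\quad q=\frac1K\sum_t\Pr_{z\sim B}[z_t\in S_t]
\]
satisfy $p>q$ and $\frac{(p-q)^2}{2(p+q)}\ge\frac1\Lambda$. If the mechanism is $\alpha$-accurate, the sets can be taken to be equal.
\end{lemma}

\subsection{One Switch}

\begin{theorem}\label{thm:one}
If the mechanism is $\alpha$-accurate in each round and $(\gamma_1,\gamma_2,\delta)$-untrackable for $k$ reports against one switch, then
\[
\frac{e^{\gamma_1+\gamma_2}}{k}+(1+e^{\gamma_1})\,\delta\ \ge\ \frac1{16\Lambda}.
\]
In particular, $\gamma_1+\gamma_2\ge\ln\frac{k}{16\Lambda}$ when $\delta=0$.
\end{theorem}

So for constant $\gamma_1$, either $\gamma_2\ge\ln(k/\Lambda)-O(1)$ or $\delta=\Omega(1/\Lambda)$. The second alternative can occur. Let a user stay silent forever with probability $1-C/L$, and otherwise repeat one randomized response. This is accurate by Chebyshev's inequality. It is $(0,0,2C/L)$-untrackable, because with one user or two the whole stream is silent with probability at least $1-2C/L$. That mechanism gives up entirely on the users who speak, which is one reason to focus on $\delta=0$.

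\subsection{Many Switches and Permanent States}

\begin{theorem}\label{thm:many}
If the mechanism is $\alpha$-accurate and $\gamma$-untrackable for $k$ reports against $2r$ switches, where $r\ge1$ is an integer, then
\[
\gamma\ \ge\ r\ln\frac{k}{144\,r\Lambda'}-3 .
\]
\end{theorem}

\begin{corollary}\label{cor:perm}
An $\alpha$-accurate permanent state mechanism that is $\gamma$-untrackable for $k$ reports against one switch has $\gamma\ge\frac k{400\Lambda'}-4$. The same bound holds for every $\alpha$-accurate mechanism that is $\gamma$-untrackable for $k$ reports against all splits.
\end{corollary}

\section{The Decoy Mechanism}\label{sec:decoy}

Memoization is trackable because some streams are easy for two users and almost impossible for one, such as a long run of ones followed by a long run of zeros. We let half of the users ignore their data and produce streams with occasional changes. A real switch then always has an innocent explanation. Surplus users are spent on speaking less often.

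Let $\Base$ be an $\eps$-LDP mechanism with outputs in a set $V$ of size $M\ge2$. Assume that on every input, each output has probability at most $2/M$. Let $\lambda\ge1$ be an integer, and put
\[
w(\ell)=\frac1{4\ell\ln^2(e\ell)},\qquad\text{so that}\qquad
\sum_{\ell\ge1}w(\ell)\le\frac14\Big(1+\int_1^\infty\frac{dx}{x\ln^2(ex)}\Big)=\frac12 .
\]

\paragraph*{The core sequence:}
With probability $1/2$ the user is \emph{honest}. She draws $v\sim\Base(u)$ once, and her core sequence is $v,v,v,\dots$. Otherwise she is a \emph{decoy}, and her core sequence consists of independent runs. Each run repeats a uniform symbol of $V$. It has length $\ell$ with probability $w(\ell)$, and is infinite with the remaining probability.

\paragraph*{The reports:}
In each round the user \emph{speaks} with probability $1/\lambda$, independently. At initialization she also tosses these coins for $\lambda-1$ imaginary earlier rounds. If she does not speak, her report is $\bot$. If she speaks and did not speak in the previous $\lambda-1$ rounds, she reports the next symbol of her core sequence. Otherwise she reports a fresh uniform symbol of $V$.

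\medskip
The last rule spaces the core symbols at least $\lambda$ rounds apart in every stream. We need this in the worst case, and not only typically, because the guarantee is pure.

\subsection{Privacy, Accuracy and Trackability}

Let $f(x)=\ln(4x)+2\ln\ln(ex)$ for $x\ge1$.

\begin{theorem}\label{thm:decoy}
Decoy has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It has $\eps$-everlasting privacy.
\item At every age, the report is $\bot$ with probability $1-1/\lambda$, a sample of $\Base(u)$ with probability $\kappa=\frac1{2\lambda}(1-\frac1\lambda)^{\lambda-1}$, and uniform on $V$ otherwise.
\item For all $k,s\ge1$ it is $\gamma$-untrackable for $k$ reports against $s$ switches, with
\[
\gamma=(3s+4)\ln(3M)+s\,f\Big(1+\frac k{s\lambda}\Big).
\]
For one switch after $j$ reports we may take $\gamma_1=7\ln(3M)$ and $\gamma_2=7\ln(3M)+f(1+j/\lambda)$, however many reports follow.
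\item Against all splits it is $(2k/\lambda+8)\ln(3M)$-untrackable.
\end{enumerate}
Parts (iii) and (iv) also hold when the two users have different values.
\end{theorem}

\subsection{Parameter Selection}

As the base mechanism we use the sign matrix randomizer of Bassily and Smith~\cite{BS15}. Fix $H\in\{\pm1\}^{m\times U}$ such that $|\frac1m\sum_iH_{iu}H_{iu'}|\le\alpha/2$ for all $u\ne u'$. For a bit, take the $2\times2$ Hadamard matrix. For $U=\{0,1\}^d$, a random matrix with $m=\lceil16d/\alpha^2\rceil$ rows works with positive probability, by Hoeffding's inequality and a union bound. $\Base(u)$ picks a uniform row $i$ and outputs $(i,b)$, where $b=H_{iu}$ with probability $e^\eps/(1+e^\eps)$ and $b=-H_{iu}$ otherwise. Here $M=2m$, and every output has probability at most $1/m=2/M$.

\begin{theorem}\label{thm:acc}
Let $\alpha,\eps\le1$ and $0<\beta<1$, and suppose that $\lambda=\big\lfloor L/(1728\ln(2|U|/\beta))\big\rfloor$ is at least $1$. With this base mechanism, one estimator outputs all frequencies to within $\alpha$ with probability at least $1-\beta$, whatever the ages of the reports.
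\end{theorem}

Both theorems are proved in Appendix~\ref{app:decoy}. Take $\beta=1/10$. For a bit and $L\ge C$ we have $M=4$ and $\lambda=\Theta(L)$, so
\[
\gamma=O\Big(s\ln\Big(2+\frac k{sL}\Big)\Big).
\]
For $d$-bit values and $L\ge Cd$ we have $M=O(d/\alpha^2)$ and $\lambda=\Theta(L/d)$, which adds $O(s\ln(d/\alpha))$.

We can now conclude Theorem~\ref{thm:main}. We have $\Lambda'=O(L\ln^2L)$. So for $k\ge CsL\ln^4L$, Theorem~\ref{thm:one} (for $s=1$) and Theorem~\ref{thm:many} with $r=\lfloor s/2\rfloor$ (for $s\ge2$) give $\gamma=\Omega(s\ln\frac k{sL})$. For one switch and $k\ge CL$, the optimal value of $\gamma_1+\gamma_2$ at $\delta=0$ lies between
\[
\ln\frac kL-\ln\ln L-O(1)\qquad\text{and}\qquad\ln\frac kL+2\ln\ln\frac kL+O(1).
\]

\section{Conclusions and Open Problems}

For long streams, the cost of untrackability is logarithmic per switch. Achieving this cost requires leaving the class of permanent state mechanisms, and it does not require giving up everlasting privacy.

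Several questions remain. Our bounds do not match when $k$ is below $sL\ln^4L$, and our mechanism never has a parameter below a constant. Can the logarithmic factors in $\Lambda$ and $\Lambda'$ be removed? For one switch we determine the leading constant of $\gamma_1+\gamma_2$, but that of $\max\{\gamma_1,\gamma_2\}$ only to within a factor of two. Does Theorem~\ref{thm:many} hold for aggregators that know the round? Is the term $s\ln(d/\alpha)$ necessary for histograms?

\appendix

\section{Proof for Section~\ref{sec:locate}}\label{app:locate}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
Let $\mu=1-\sqrt{q/p}$. Let $\xi_1,\dots,\xi_{K-1}$ be independent exponential variables, independent of $Y$, with means $c_j\ge0$ to be chosen. Mean $0$ means that $\xi_j=0$. Define
\[
W_0=0,\qquad W_t=\sum_{i\le t}Y_i-\sum_{i<t}\xi_i ,
\]
and let $\hat\tau$ be the first maximizer of $W_0,\dots,W_K$. For $j\ge1$ the event $\hat\tau=j$ is the intersection of
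\[
U_j=\{W_j>W_i\text{ for all }i<j\}\quad\text{and}\quad V_j=\{W_i\le W_j\text{ for all }i>j\}.
\]
The first event is determined by $Y_{\le j}$ and $\xi_{<j}$, and the second by $Y_{>j}$ and $\xi_{\ge j}$. Therefore
\begin{equation}\label{eq:prod}
\Pr_{A|_jB}[\hat\tau=j]=\Pr_A[U_j]\,\Pr_B[V_j].
\end{equation}

\emph{Choosing the means.} In this step $Y\sim B$. Let $G_j=\max_{i\ge j}(W_i-W_j)$, so $G_K=0$. For $j<K$ let $Z_j=Y_{j+1}+G_{j+1}\ge0$. Then
\[
G_j=(Z_j-\xi_j)^+,\qquad V_j=\{\xi_j\ge Z_j\},
\]
and $Z_j$ depends only on $Y_{>j}$ and $\xi_{>j}$. We choose $c_{K-1},\dots,c_1$ in this order.

If $\Pr[Z_j=0]\ge\mu$, set $c_j=0$. This is always the case when $q=0$. Otherwise $\mu<1$, and $\E e^{-Z_j/c}$ moves continuously from $\Pr[Z_j=0]$ to $1$ as $c$ goes from $0$ to $\infty$. So we can choose $c_j>0$ with $\Pr[V_j]=\E e^{-Z_j/c_j}=\mu$. In both cases $\Pr[V_j]\ge\mu$, and also $\Pr[V_K]=1$.

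\emph{Bounding their sum.} By memorylessness, $\E(\xi_j-Z_j)^+=c_j\Pr[V_j]$, and this equals $\mu c_j$ in both cases. Since $G_j=Z_j-\xi_j+(\xi_j-Z_j)^+$,
\[
\E G_j=\E Y_{j+1}+\E G_{j+1}-(1-\mu)c_j .
\]
Summing over $j<K$ and using $G_1\ge0$ gives $(1-\mu)\sum_jc_j\le qK$. Hence $\sum_jc_j\le K\sqrt{pq}$. This also holds when $q=0$, as then all $c_j$ vanish.

\emph{Counting records.} The walk rises by at most $1$ in each step, so the number of $j$ for which $U_j$ holds is at least $W_K$. Thus
\[
\sum_j\Pr_A[U_j]\ge pK-\sum_jc_j\ge K(p-\sqrt{pq}).
\]
By~\eqref{eq:prod}, the success probabilities sum to at least $\mu K(p-\sqrt{pq})=K(\sqrt p-\sqrt q)^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:signal}}

\begin{proof}
Apply Fact~\ref{fact:kov} to $P_0^K$ and $P_1^K$. Since $0.99/(1+e)>1/4$, we have $A,B\le4P_0^K$. For distributions $a,b$ write $\Delta(a,b)=\sum(a-b)^2/(a+b)$, where the sum is over the support of $a+b$.

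\emph{Accuracy forces the marginals apart.} Under accuracy in each round, fix $t\le K$, give all users age $t$, and let $a,b$ be the $t$-th marginals of $A,B$. Under $\alpha$-accuracy, give the users independent uniform ages in $[K]$, and let $a,b$ be the averages of the marginals. We claim that in both cases
\begin{equation}\label{eq:delta}
\Delta(a,b)\ge\frac1{20L}.
\end{equation}

Give each user the value $1$ independently with probability $\theta\in\{0,4\alpha\}$. The $n$ reports are within total variation distance $n\delta_0\le0.01$ of $n$ independent samples from
\[
\pi_\theta=\frac{e^\eps a+b}{1+e^\eps}+\theta\tanh(\eps/2)\,(b-a).
\]
When $\theta=0$, the estimated frequency of $1$ exceeds $\alpha$ with probability at most $0.1$. When $\theta=4\alpha$, the true frequency exceeds $2\alpha$ with probability at least $1-e^{-\alpha n/2}\ge1-e^{-2}$, by the Chernoff bound and $\alpha n\ge4L\ge4$. The estimate then exceeds $\alpha$ with overall probability at least $0.77$. So $\pi_0^{\otimes n}$ and $\pi_{4\alpha}^{\otimes n}$ are at distance at least $0.65$.

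Now use Pinsker's inequality, $\mathrm{KL}\le\chi^2$, and $\pi_0\ge(a+b)/4$:
\[
2(0.65)^2\le n\,\chi^2(\pi_{4\alpha}\|\pi_0)\le n(4\alpha)^2(\eps/2)^2\cdot4\Delta(a,b)=16L\,\Delta(a,b).
\]
This proves~\eqref{eq:delta}. In the first case, now redefine $a,b$ as the distributions of the pair $(t,z_t)$ for uniform $t\in[K]$. The new $\Delta$ is the average of the old ones, so~\eqref{eq:delta} still holds.

\emph{Reducing a report to a bit.} Let $g=a+b$, a measure of mass $2$, and let $\zeta=(a-b)/g\in[-1,1]$. Then $\Delta(a,b)=\int_0^12x\,g(|\zeta|\ge x)\,dx$. Suppose that $x^2g(|\zeta|\ge x)<4/\Lambda$ for all $x$. Splitting the integral at $x_0=(80L)^{-1/2}$ gives
\[
\Delta(a,b)\le2x_0^2+\frac8\Lambda\ln\frac1{x_0}=\frac1{40L}+\frac1{50L}<\frac1{20L},
\]
a contradiction. So, after exchanging $A$ and $B$ if necessary, there is $x>0$ such that $S=\{\zeta\ge x\}$ has $x^2g(S)\ge2/\Lambda$. With $p=a(S)$ and $q=b(S)$ we have $p-q\ge x(p+q)>0$, and
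\[
\frac{(p-q)^2}{2(p+q)}\ge\frac{x^2g(S)}2\ge\frac1\Lambda .
\]
Take $S_t=\{z:(t,z)\in S\}$ in the first case and $S_t=S$ in the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Write $P=P_0^k$, and fix $j\in[k]$. Apply the first inequality of Definition~\ref{def:untrack}, with $J=[j]$, to events that depend only on the last $k-j$ reports. It says that the marginal of $P$ on those reports gives each event probability at most $e^{\gamma_1}P_0^{k-j}(\cdot)+\delta$. Apply this to every section of a set $T\subseteq R^k$, and then use the second inequality:
\begin{equation}\label{eq:splice}
(P|_jP)(T)\le e^{\gamma_1}Q_0^{[j]}(T)+\delta\le e^{\gamma_1+\gamma_2}P(T)+(1+e^{\gamma_1})\delta .
\end{equation}

Take $A,B,S_t$ from Lemma~\ref{lem:signal} with $K=k$. Run the estimator of Lemma~\ref{lem:locate} on the bits $Y_t=\mathbf1[z_t\in S_t]$. For some fixing of its coins, the events $T_j=\{\hat\tau=j\}$ satisfy
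\[
\sum_{j=1}^k(A|_jB)(T_j)\ge k(\sqrt p-\sqrt q)^2\ge k\,\frac{(p-q)^2}{2(p+q)}\ge\frac k\Lambda .
\]
We have $A|_jB\le16\,(P|_jP)$, and the $T_j$ are disjoint. Summing~\eqref{eq:splice} over $j$ therefore gives
\[
\frac k{16\Lambda}\le e^{\gamma_1+\gamma_2}+k(1+e^{\gamma_1})\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

We interleave $r$ pieces of a rising walk with pieces of a falling walk, so that the result has $r$ peaks. There are many ways to place the peaks. A fixed stream can match few of them, because the valleys determine the peaks.

\begin{proof}
Let $K=\lfloor k/2\rfloor\ge k/3$, and take $A,B,S,p,q$ from Lemma~\ref{lem:signal} with equal sets. Put
\[
c=\frac{p+q}2,\qquad\mu_A=p-c,\qquad\mu_B=\frac{c-q}c .
\]
Then $\mu_A\mu_B=\frac{(p-q)^2}{2(p+q)}\ge1/\Lambda$. Since $\mu_A\le1/2$, also $\mu_B\ge2/\Lambda$. For a word $z$ let $W_t(z)=\sum_{i\le t}(\mathbf1[z_i\in S]-c)$.

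\emph{Step 1: records.} For $x,y\in R^K$ define
\begin{align*}
\mathcal A(x)&=\{1\le t\le K: W_t(x)>W_i(x)\text{ for all }0\le i<t\},\\
\mathcal D(y)&=\{0\le m<K: W_m(y)>W_i(y)\text{ for all }m<i\le K\}.
\end{align*}
Steps are at most $1$, so $|\mathcal A(x)|\ge W_K(x)$. As $m$ goes from $0$ to $K$, the quantity $\max_{m\le i\le K}W_i(y)$ goes from a nonnegative value to $W_K(y)$. It drops only just after an $m\in\mathcal D(y)$, and then by at most $c$. So $c|\mathcal D(y)|\ge-W_K(y)$. Taking expectations,
\[
\E_A|\mathcal A|\ge\mu_AK,\qquad\E_B|\mathcal D|\ge\mu_BK .
\]

\emph{Step 2: choosing a scale.} The indices $m$ with $K-m\le\mu_BK/2$ contribute at most $\mu_BK/2$ to $\E_B|\mathcal D|$. The other values of $K-m$ meet at most $\log_2(2/\mu_B)+2\le\log_2\Lambda+2$ dyadic ranges. So there is a power of two $\ell\le K$ such that the interval $I_B=\{m\ge0:\ell\le K-m<2\ell\}$ satisfies
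\[
N_B:=\E_B|\mathcal D\cap I_B|\ge\frac{\mu_BK}{2(\log_2\Lambda+2)} .
\]
Partition $[K]$ into at most $2K/\ell$ intervals of length at most $\ell$. One of them, $I_A$, has $N_A:=\E_A|\mathcal A\cap I_A|\ge\mu_A\ell/2$. Hence
\begin{equation}\label{eq:N}
\frac{N_AN_B}\ell\ge\frac K{4\Lambda'}\ge\frac k{12\Lambda'}=:N .
\end{equation}
Both $N_A$ and $N_B$ are at most $\ell$, so both are at least $N$. If $N<2r$, the bound in the theorem is negative. So assume that $N\ge2r$.

\emph{Step 3: the splits.} A \emph{plan} consists of $t_1<\dots<t_r$ in $I_A$ and $m_1<\dots<m_r$ in $I_B$. Set $t_0=0$ and $m_{r+1}=m_r+\ell\le K$, and define
\[
g_i=t_{i-1}+m_i\quad(1\le i\le r+1),\qquad\tau_i=t_i+m_i\quad(1\le i\le r).
\]
Thus $g_1<\tau_1<g_2<\dots<\tau_r<g_{r+1}\le k$. The set $J=\bigcup_i(g_i,\tau_i]$ has at most $2r$ switches. Let Alice fill $J$ and Bob fill the rest. Then the positions $(g_i,\tau_i]$ hold Alice's reports of ages $(t_{i-1},t_i]$, and the positions $(\tau_i,g_{i+1}]$ hold Bob's reports of ages $(m_i,m_{i+1}]$.

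Let $T\subseteq R^k$ be the event that, for every $i\le r$, the position $\tau_i$ is the unique maximizer of $W(z)$ on $[g_i,g_{i+1}]$. Both $J$ and $T$ depend on the plan.

\emph{Step 4: two users.} Let $x$ and $y$ be the first $K$ reports of Alice and of Bob. The event $T$ occurs whenever all $t_i$ lie in $\mathcal A(x)$ and all $m_i$ lie in $\mathcal D(y)$. Since $A,B\le4P_0^K$,
\[
\sum_{\text{plans}}Q_0^J(T)\ge\frac1{16}\,\E_A\binom{|\mathcal A\cap I_A|}r\,\E_B\binom{|\mathcal D\cap I_B|}r .
\]
For integers $X\ge0$ we have $\binom Xr\ge((X-r)^+)^r/r!$, and the right side is convex in $X$. By Jensen's inequality and $N_A,N_B\ge2r$,
\begin{equation}\label{eq:two}
\sum_{\text{plans}}Q_0^J(T)\ge\frac1{16}\cdot\frac{(N_AN_B/4)^r}{r!^2}.
\end{equation}

\emph{Step 5: one user.} Fix $z\in R^k$ and $g_1,\dots,g_r$. We claim that at most one plan with these values has $z\in T$. The positions $\tau_1,\dots,\tau_{r-1}$ are determined, as unique maximizers. They determine in turn $m_1=g_1$, $t_1=\tau_1-m_1$, $m_2=g_2-t_1$, and so on up to $t_{r-1}$ and $m_r$.

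Two different choices of $t_r\in I_A$ would give two positions $\tau_r$ less than $\ell$ apart. Each would lie in the other's window $[g_r,\tau_r+\ell]$. Each would then have a strictly larger value of $W$ than the other, which is impossible. This proves the claim.

The numbers $g_1<\dots<g_r$ lie in $I_B\cup(I_A+I_B)$, a set of size at most $3\ell$. Hence
\begin{equation}\label{eq:oneuser}
\sum_{\text{plans}}P_0^k(T)\le\binom{3\ell}r\le\frac{(3\ell)^r}{r!}.
\end{equation}
Untrackability gives $Q_0^J(T)\le e^\gamma P_0^k(T)$ for each plan. Combining~\eqref{eq:N}, \eqref{eq:two} and~\eqref{eq:oneuser},
\[
e^\gamma\ge\frac1{16\,r!}\Big(\frac N{12}\Big)^r\ge\frac1{16}\Big(\frac k{144\,r\Lambda'}\Big)^r .
\]
The theorem follows, since $\ln16<3$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:perm}}

\begin{proof}
For a permanent state mechanism, $P_u(z)$ does not change when $z$ is permuted. Moving the positions of $J$ to the front therefore shows that untrackability against one switch implies untrackability against all splits. For any mechanism that is untrackable against all splits, apply Theorem~\ref{thm:many} with $r=\lfloor k/(400\Lambda')\rfloor$. Since $400>144e$, we get $\gamma\ge r-3$. If $r=0$ there is nothing to prove.
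\end{proof}

\section{Privacy, Accuracy and Trackability of Decoy}\label{app:decoy}

\subsection{Privacy}

The whole stream is a randomized function of one sample of $\Base(u)$. This proves part~(i) of Theorem~\ref{thm:decoy}.

\subsection{Accuracy}

Thanks to the imaginary rounds, every round carries a core symbol with the same probability $\frac1\lambda(1-\frac1\lambda)^{\lambda-1}$. The speaking coins are independent of the core sequence, and each core symbol of a decoy is uniform. This proves part~(ii).

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $\theta=\kappa\tanh(\eps/2)$. Since $\kappa\ge1/(2e\lambda)$ and $\tanh(\eps/2)\ge0.46\eps$ for $\eps\le1$, we have $\frac\eps{12\lambda}\le\theta\le\frac1{2\lambda}$.

To estimate the frequency of $u$, give a report $(i,b)$ the score $bH_{iu}$, give $\bot$ the score $0$, and divide the total score by $n\theta$. By part~(ii), a user with value $u'$ has expected score $\frac\theta m\sum_iH_{iu}H_{iu'}$ at every age. So the bias of the estimate is at most $\alpha/2$.

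The scores are independent, lie in $[-1,1]$, and have second moment $1/\lambda$. Let $x=n\theta\alpha/2\le n/(4\lambda)$. By Bernstein's inequality, the total deviates from its mean by more than $x$ with probability at most
\[
2\exp\Big(-\frac{x^2}{2n/\lambda+4x/3}\Big)\le2\exp\Big(-\frac{n\lambda\theta^2\alpha^2}{12}\Big)\le2\exp\Big(-\frac L{1728\lambda}\Big)\le\frac\beta{|U|}.
\]
A union bound over $u$ completes the proof.
\end{proof}

\subsection{Trackability}

We compare $P_u$ with a function that does not depend on $u$ and is nearly multiplicative under concatenation. Let $D=3M\ge6$. For a word $x$ over $V$, let $\nu(x)$ be the probability that a decoy's core sequence begins with $x$. Put $\rho(x)=M^{|x|}\nu(x)$, so that $\rho=1$ on words of length at most $1$.

\begin{lemma}\label{lem:core}
For all words $x,y$ over $V$ with $x$ nonempty,
\[
w(|x|)\le\frac{\rho(xy)}{\rho(x)\rho(y)}\le D .
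\]
In particular, deleting the first letter of a word changes $\rho$ by a factor between $1/D$ and $D$.
\end{lemma}

\begin{proof}
We may assume that $y$ is nonempty, and we may work with $\nu$ in place of $\rho$. Let $\bar w(\ell)\in[\frac12,1]$ be the probability that a run has length at least $\ell$. Then $\nu(x)$ is a sum over the ways of cutting $x$ into constant segments. Segments of lengths $\ell_1,\dots,\ell_h$ contribute
\[
M^{-h}\,w(\ell_1)\cdots w(\ell_{h-1})\,\bar w(\ell_h).
\]

The cuttings of $xy$ that have a cut between $x$ and $y$ correspond bijectively to pairs of cuttings of $x$ and of $y$. If the last segment of $x$ has length $a$, the term for $xy$ is the product of the two terms times $w(a)/\bar w(a)$. This factor lies in $[w(|x|),1]$, because $w$ is decreasing. That gives the lower bound, and shows that these terms sum to at most $\nu(x)\nu(y)$.

In any other cutting, one segment has $a\ge1$ letters in $x$ and $b\ge1$ letters in $y$. Splitting this segment maps these cuttings injectively to pairs of cuttings. The term for $xy$ is the product of the two terms times
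\[
\frac{M\,w(a+b)}{\bar w(a)\,w(b)}\qquad\text{or}\qquad\frac{M\,\bar w(a+b)}{\bar w(a)\,\bar w(b)},
\]
and both factors are at most $2M$. So $\nu(xy)\le(1+2M)\nu(x)\nu(y)$.

For the last claim take $|x|=1$, and note that $w(1)=1/4\ge1/D$.
\end{proof}

Now let $z$ be a word over $V\cup\{\bot\}$. Let $z^\circ$ be the subword of those letters other than $\bot$ that have no such letter of $z$ in the previous $\lambda-1$ positions. Then $|z^\circ|\le\lceil|z|/\lambda\rceil$. Define $F(z)=\rho(z^\circ)$. Let $\phi(z)$ be the probability of $z$ when the letters are independent, each equal to $\bot$ with probability $1-1/\lambda$ and otherwise uniform on $V$.

\begin{lemma}\label{lem:reports}
For every value $u$, every nonempty word $z$ and every word $z'$,
\[
\frac1{2D}\le\frac{P_u(z)}{\phi(z)F(z)}\le\frac{5D}2
\qquad\text{and}\qquad
\frac{w(\lceil|z|/\lambda\rceil)}D\le\frac{F(zz')}{F(z)F(z')}\le D^2 .
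\]
\end{lemma}

\begin{proof}
Whatever comes before a word can affect the status of only its first letter other than $\bot$. So, given the imaginary rounds, the core symbols in $z$ form a word $x$ that is either $z^\circ$ or $z^\circ$ without its first letter. The conditional probability of $z$ is $\phi(z)M^{|x|}\nu_u(x)$, where $\nu_u$ is the distribution of the core sequence of a user with value $u$.

An honest user produces only constant words, and each nonempty one has probability at most $2/M$. A decoy produces each such word with probability at least $1/(2M)$. Hence $\frac12\nu\le\nu_u\le\frac52\nu$. Lemma~\ref{lem:core} gives $\rho(x)/F(z)\in[1/D,D]$. Averaging over the imaginary rounds proves the first pair of inequalities.

For the same reason, $(zz')^\circ=z^\circ y$, where $y$ is either $z'^\circ$ or $z'^\circ$ without its first letter. So
\[
\frac{F(zz')}{F(z)F(z')}=\frac{\rho(z^\circ y)}{\rho(z^\circ)\rho(y)}\cdot\frac{\rho(y)}{\rho(z'^\circ)} .
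\]
By Lemma~\ref{lem:core}, the first factor lies in $[w(\lceil|z|/\lambda\rceil),D]$ and the second in $[1/D,D]$. The first factor equals $1$ if $z^\circ$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoy}, parts (iii) and (iv)]
Let $J$ have exactly $h$ switches. If $h=0$, a single user fills the stream, and part~(i) or Lemma~\ref{lem:reports} covers a change of value: the ratio $P_u(z)/P_{u'}(z)$ is at most $5D^2\le D^3$. So let $h\ge1$, and write $J^c=[k]\setminus J$. Fix a word $z$ of length $k$, and let
\[
P=P_u(z),\qquad Q=P_u(z_J)\,P_{u'}(z_{J^c}),\qquad X=\frac{F(z)}{F(z_J)F(z_{J^c})} .
\]
We have $\phi(z)=\phi(z_J)\phi(z_{J^c})$. So the first part of Lemma~\ref{lem:reports} shows that $P$ and $Q$ vanish together, and that otherwise
\begin{equation}\label{eq:PQ}
\frac PQ\le10D^3X\le D^5X,\qquad\frac QP\le\frac{12.5D^3}X\le\frac{D^5}X .
\end{equation}

The switches cut $z$ into pieces $z_1,\dots,z_{h+1}$. Let $\Pi=\prod_iF(z_i)$ and $\omega_j=\prod_{i\le j}w(\lceil|z_i|/\lambda\rceil)$. We remove pieces from the left, one at a time, using the second part of Lemma~\ref{lem:reports}. For $z$ we remove $z_1,\dots,z_h$. For the two words $z_J$ and $z_{J^c}$ together we remove $z_1,\dots,z_{h-1}$, since they end with $z_h$ and $z_{h+1}$. This gives
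\[
\frac{\omega_h}{D^h}\le\frac{F(z)}\Pi\le D^{2h},\qquad
\frac{\omega_{h-1}}{D^{h-1}}\le\frac{F(z_J)F(z_{J^c})}\Pi\le D^{2h-2}.
\]
With~\eqref{eq:PQ} we obtain
\[
\frac PQ\le\frac{D^{3h+4}}{\omega_{h-1}},\qquad\frac QP\le\frac{D^{3h+4}}{\omega_h}.
\]

For $h=1$ this is the claim about one switch, since $\omega_0=1$ and $\ln(1/w(\ell))=f(\ell)$. The function $f$ is positive, increasing and concave on $[1,\infty)$. So for $h\le s$,
\[
\ln\frac1{\omega_{h-1}}\le\ln\frac1{\omega_h}\le\sum_{i\le h}f\Big(1+\frac{|z_i|}\lambda\Big)\le s\,f\Big(1+\frac k{s\lambda}\Big),
\]
where we pad the sum to $s$ terms with pieces of length zero. This proves~(iii).

For~(iv), deleting letters one at a time gives $D^{-|x|}\le\rho(x)\le D^{|x|}$. The words $z^\circ$, $(z_J)^\circ$ and $(z_{J^c})^\circ$ have total length at most $2k/\lambda+3$. So $X$ and $1/X$ are at most $D^{2k/\lambda+3}$, and~\eqref{eq:PQ} completes the proof.
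\end{proof}

\end{document}
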